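\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem*{againone}{Theorem 1}
\newtheorem*{againtwo}{Theorem 2}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\T}[1]{\mathbf{T}[\![#1]\!]}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\wrong}{\mathit{wrong}}
\newcommand{\bool}{\mathit{bool}}
\newcommand{\tint}{\mathit{int}}
\newcommand{\tatom}{\mathit{atom}}
\newcommand{\type}{\mathit{type}}
\newcommand{\sg}{\mathit{sg}}
\newcommand{\neck}{\mathrel{{:}{-}}}

\title{Semantic Soundness for Three-Valued Typed Logic Programming:\\
A Corrected Statement and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
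Barbosa, Florido and Santos Costa gave logic programs a three-valued semantics
and a type system with sums, and stated that every derivable typing holds in
some interpretation. We show that this statement is false as printed, so that
no proof of it at full strength exists. We then prove it under three provisos:
the type declarations are inhabited, no variable is equated with another term
at a type that spans several semantic domains, and the context retains the
types of the variables in recursive calls. The original argument relies on all
three, and none can be dropped. Our proof writes down one interpretation, made
of constant functions, which serves for all programs. It has no auxiliary
lemmas, and its only induction is over terms.
\end{abstract}

\section{Introduction}

In the weak three-valued logic of Bochvar and Kleene \cite{Bochvar,Kleene}, a
formula with a meaningless part is itself meaningless. Barbosa, Florido and
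Santos Costa \cite{BFC19} used this logic to describe type errors in logic
programs. Values are divided among disjoint domains, and an equation between
values of different domains evaluates to the third truth value, called
\emph{wrong} after Milner \cite{Milner}. Their main result
\cite[Theorem~1]{BFC19} connects a type system with this semantics: for every
program $P$, and every term, goal or clause $M$,
\begin{equation}\tag{S}\label{S}
\Gamma\vdash_P M:\tau \quad\Longrightarrow\quad
\exists I.\ \Gamma\models_{P,I}M:\tau .
\end{equation}
Our aim is a simpler proof of this result. The aim cannot be met for \eqref{S}
as printed, because \eqref{S} is false.

\begin{example}\label{ex:sum}
Consider the clause
\begin{verbatim}
eq(X,Y) :- X = Y.
\end{verbatim}
and give both variables the type $\tint+\tatom$. The two sides of the equation
have the same type, so the type system accepts the clause. But the context
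allows $X$ to be an integer and $Y$ an atom. The equation is then $\wrong$,
and so is the clause. No interpretation can prevent this, since the equation
contains no symbol to interpret.
\end{example}

The statement also fails when a constant is declared to have an empty type,
and when the rule for recursive clauses discards an assumption that the clause
needs (Examples~\ref{ex:empty} and~\ref{ex:rec}). The contributions of this
paper are the following.
\begin{enumerate}
\item Three independent counterexamples to \eqref{S}.
\item A short proof of \eqref{S} under three provisos: the declarations are
inhabited, no variable in $M$ is equated with another term at a type that
spans several domains, and the discarded assumptions are restored
(Theorem~\ref{thm:sound}). One interpretation serves for all such judgements.
\item A converse (Theorem~\ref{thm:nec}). For inhabited declarations, it shows
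that this interpretation witnesses every true instance of \eqref{S} in which
$M$ is a term or a sequence of goals.
\end{enumerate}

The argument in \cite{BFC19} has two lemmas, on subtyping and on the existence
of interpretations, followed by an induction with eight cases. Its induction
hypothesis supplies a separate interpretation for each premise. Five of the
cases must therefore merge interpretations, and three of those go on to
redefine a symbol. Choosing the interpretation first removes these steps.
Making its predicates total removes the subtyping lemma, the semantics of
predicate types, and the descent from a call into the definition of the called
predicate.

The closest later work that we know is by the same authors. In \cite{BFC22}
they study a typed form of resolution, in a semantics where each ground type
denotes a non-empty domain. In \cite[Theorem~1]{BFC24} they prove soundness of
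a different type system, for terms and single equations, in a fixed
interpretation that is assumed to agree with the declarations. There, sums
occur only inside type definitions and type variables are read through a
valuation, so Example~\ref{ex:sum} does not arise. Calls and clauses are not
treated. We know of no other proof offered for the system of \cite{BFC19}, and
of no earlier record of the counterexamples.

The ingredients of our proof are standard. The induction over terms is the one
in \cite{BFC24}, and fixing the meaning of the symbols in advance goes back at
least to \cite{Milner}. It is a textbook observation that making all atoms
true gives a model of any definite program \cite{Lloyd}. Restricting the types
at which equality may be used recalls the equality types of Standard ML
\cite{SML}. The earlier type system of Mycroft and O'Keefe \cite{MO}, and its
reconstruction by Lakshman and Reddy \cite{LR}, require all clauses of a
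predicate to share a type, and so do not form the sums considered here.

\section{The Three-Valued Semantics}

This section and the next recall the definitions of \cite{BFC19}. The truth
values are $\true$, $\false$ and $\wrong$. The connectives $\wedge$, $\vee$
and $\Rightarrow$ return $\wrong$ if some operand is $\wrong$, and have their
classical meaning otherwise.

\medskip\noindent
\textbf{Normalized Programs:} a \emph{goal} is an equation $s=t$ between
terms, or a call $p(X_1,\dots,X_n)$ whose arguments are variables. A
\emph{clause} has the form $p(\bar X)\neck\sg_1;\dots;\sg_m$, where $\bar X$
is a tuple of distinct variables and each \emph{alternative} $\sg_i$ is a
sequence of goals. A variable outside $\bar X$ occurs in at most one
alternative. A program has one clause for each of its predicates. We regard a
constant as a function symbol of arity $0$, and a goal as a sequence of length
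one.

\medskip\noindent
\textbf{Semantics:} the set of values is a disjoint union of finitely many
non-empty \emph{domains}. These are the basic domains, the tree domains, a
domain $\mathbf F$ of functions, $\mathbf{Bool}=\{\true,\false\}$, and
$\{\wrong\}$. We call the basic and tree domains \emph{data domains} and write
$U$ for their union.

A function in $\mathbf F$ is defined on a product $D_1\times\dots\times D_n$,
and its results lie in one data domain or in $\mathbf{Bool}$. Each $D_i$ is a
data domain or a union of data domains. (Unions are not mentioned in the first
description of $\mathbf F$ in \cite{BFC19}, but Example~6 and the soundness
proof of that paper use them for arguments of sum type.)

An \emph{interpretation} $I$ assigns a data value to each constant and a
function of the right arity to each other symbol, with results in
$\mathbf{Bool}$ for predicate symbols. A \emph{state} $\sigma$ assigns a value
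to each variable. We put $\sem{X}_{I,\sigma}=\sigma(X)$ and
$\sem{c}_{I,\sigma}=I(c)$. If $h$ is a function or predicate symbol and
$v_i=\sem{t_i}_{I,\sigma}$, then
\begin{align*}
\sem{h(t_1,\dots,t_n)}_{I,\sigma}&=
\begin{cases}
I(h)(v_1,\dots,v_n)&\text{if $I(h)$ is defined at $(v_1,\dots,v_n)$,}\\
\wrong&\text{otherwise,}
\end{cases}\\
\sem{t_1=t_2}_{I,\sigma}&=
\begin{cases}
\true&\text{if $v_1=v_2\neq\wrong$,}\\
\false&\text{if $v_1\neq v_2$ and both lie in one domain,}\\
\wrong&\text{otherwise.}
\end{cases}
\end{align*}
(Equations between functions are treated more finely in \cite{BFC19}; they
never arise below.) The value of a sequence of goals is the conjunction of the
values of its members. A clause is evaluated with one state for each
alternative:
\begin{equation}\label{eq:clause}
\sem{p(\bar X)\neck\sg_1;\dots;\sg_m}_{I,[\sigma_1,\dots,\sigma_m]}
=\Big(\bigvee_{i=1}^m\sem{\sg_i}_{I,\sigma_i}\Big)\Rightarrow
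\Big(\bigwedge_{i=1}^m\sem{p(\bar X)}_{I,\sigma_i}\Big).
\end{equation}
The \emph{or-degree} of this clause is $m$. Terms and sequences of goals have
or-degree $1$.

\section{Types}

The \emph{simple types} are generated by
\[
\tau::=\alpha\mid\kappa\mid bs\mid\tau_1+\dots+\tau_n\mid
f(\tau_1,\dots,\tau_n)\mid\mu\alpha.\tau,
\]
where $\alpha$ is a type variable, $\kappa$ a type constant and $bs$ a base
type. A fixed bijection $bs\mapsto B_{bs}$ matches the base types with the
basic domains. As in \cite{BFC19}, our examples use two distinct base types,
$\tint$ and $\tatom$. Goals and clauses have the additional type $\bool$.

\subsection{Semantic Typing}

Types denote sets of values. We have $\T{\bool}=\mathbf{Bool}$ and
\begin{gather*}
\T{\alpha}=U,\qquad \T{\kappa}=\{\kappa\},\qquad \T{bs}=B_{bs},\qquad
\T{\tau_1+\dots+\tau_n}=\T{\tau_1}\cup\dots\cup\T{\tau_n},\\
\T{f(\tau_1,\dots,\tau_n)}=\{f(v_1,\dots,v_n)\mid v_i\in\T{\tau_i}\},\qquad
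\T{\mu\alpha.\tau}=\bigcup_{k\geq0}F^k(\emptyset),
\end{gather*}
where $F(S)$ is the denotation of $\tau$ when $\alpha$ is read as the set $S$.
These sets carry a subscript $I$ in \cite{BFC19}, but they do not depend on
it. The constants and trees that appear in them are understood to be data
values. Hence $\T{\tau}\subseteq U$ for every simple type $\tau$, and the
soundness proof needs no other property of these sets.

A \emph{context} $\Gamma$ is a set of assumptions $X:\tau$, with $\tau$ simple
and with distinct variables $X$, called its \emph{subjects}. A state $\sigma$
\emph{satisfies} $\Gamma$ if $\sigma(X)\in\T{\Gamma(X)}$ for every subject
$X$. The subjects of the sum $\Gamma_1\oplus\dots\oplus\Gamma_m$ are those of
the $\Gamma_i$. Each receives the sum, in order, of the types it has in the
$\Gamma_i$ of which it is a subject.

\begin{defn}[Semantic Typing]\label{def:sem}
Let $M$ have or-degree $m$. We write $\Gamma\models_{P,I}M:\tau$ if there is a
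decomposition $\Gamma=\Gamma_1\oplus\dots\oplus\Gamma_m$ such that
$\sem{M}_{I,[\sigma_1,\dots,\sigma_m]}\in\T{\tau}$ whenever each $\sigma_i$
satisfies $\Gamma_i$. For $m=1$ this says that
$\sem{M}_{I,\sigma}\in\T{\tau}$ whenever $\sigma$ satisfies $\Gamma$.
\end{defn}

\section{Type System}

Fix a function $\type$ that gives each function symbol in use a declaration
$\tau_1\times\dots\times\tau_n\to\tau$ made of simple types. For a constant,
$n=0$ and the declaration is just $\tau$. Figure~\ref{fig:rules} shows the
rules of \cite{BFC19}. We display CST as the case $n=0$ of CPL, and CLS as the
case of RCLS in which every $k_i$ is $0$. Rule CLL refers to the clause for
$p$ in $P$ and to a subtyping relation $\leq$. Nothing below depends on how
$\leq$ is defined.

\begin{figure}[ht]
\[
\begin{array}{ll}
\text{VAR}&\Gamma\cup\{X:\tau\}\vdash_P X:\tau\\[3ex]
\text{CST, CPL}&
\dfrac{\type(f)=\tau_1\times\dots\times\tau_n\to\tau\qquad
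\Gamma\vdash_P t_i:\tau_i\quad(1\leq i\leq n)}
{\Gamma\vdash_P f(t_1,\dots,t_n):\tau}\\[4ex]
\text{UNF}&
\dfrac{\Gamma\vdash_P s:\tau\qquad\Gamma\vdash_P t:\tau}
{\Gamma\vdash_P s=t:\bool}\\[4ex]
\text{CLL}&
\dfrac{\Gamma\cup\{\bar Y:\bar\tau'\}\vdash_P
(p(\bar Y)\neck\mathit{body}):\bool\qquad
\tau_i\leq\tau_i'\quad(1\leq i\leq n)}
{\Gamma\cup\{\bar X:\bar\tau\}\vdash_P p(\bar X):\bool}\\[4ex]
\text{CON}&
\dfrac{\Gamma\vdash_P g_i:\bool\quad(1\leq i\leq n)}
{\Gamma\vdash_P g_1,\dots,g_n:\bool}\\[4ex]
\text{CLS, RCLS}&
\dfrac{\Gamma\cup\{\bar X:\bar\tau_i,\ \bar Y_{i1}:\bar\tau_i,\dots,
\bar Y_{ik_i}:\bar\tau_i\}\vdash_P b_i:\bool\quad(1\leq i\leq m)}
{\Gamma\cup\{\bar X:\bar\tau_1+\dots+\bar\tau_m\}\vdash_P
(p(\bar X)\neck\sg_1;\dots;\sg_m):\bool}
\end{array}
\]
\caption{The typing rules. In the last rule, $\sg_i$ is the sequence $b_i$
followed by the recursive calls $p(\bar Y_{i1}),\dots,p(\bar Y_{ik_i})$, with
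$k_i\geq0$. Tuples of types are added componentwise.}
\label{fig:rules}
\end{figure}

The clause of Example~\ref{ex:sum} is typed by VAR, UNF and CLS. Its or-degree
is $1$, so the state given there refutes \eqref{S}. Giving both variables the
type $\alpha$ works equally well. The next two examples fail for other
reasons.

\begin{example}\label{ex:empty}
Let $\type(c)=\mu\alpha.f(\alpha)$. Rule CST gives
$\emptyset\vdash_P c:\mu\alpha.f(\alpha)$. Here $F(\emptyset)=\emptyset$, so
the type denotes the empty set and cannot contain $I(c)$. This also refutes
the lemma on the existence of interpretations \cite[Lemma~2]{BFC19}.
\end{example}

\begin{example}\label{ex:rec}
Let $\type(1)=\tint$ and consider
\begin{verbatim}
p(X) :- X = 1 ; X = Y, p(Y).
\end{verbatim}
From $\{X:\tint\}\vdash_P X=1:\bool$ and
$\{X:\tint,Y:\tint\}\vdash_P X=Y:\bool$, rule RCLS types the clause in the
context $\{X:\tint+\tint\}$. No decomposition of this context mentions $Y$. A
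state in which $X$ is an integer and $Y$ an atom therefore satisfies both
parts, and it makes the clause $\wrong$ in every interpretation.
\end{example}

Each counterexample calls for one proviso.

\begin{defn}[Safe Derivation]
A simple type is \emph{homogeneous} if all its values lie in one domain. An
equation $s=t$, typed by UNF with both sides of type $\tau$, is \emph{safe} if
$\tau$ is homogeneous, or $s$ and $t$ are the same variable, or neither is a
variable. A derivation of $\Gamma\vdash_P M:\tau$ is \emph{safe} if the
equations of $M$ are safe in it.
\end{defn}

Equations that occur only in the definitions of predicates called by $M$ are
not restricted.

\begin{defn}[Inhabited Declarations]
The function $\type$ is \emph{inhabited} if, for each of its declarations
$\tau_1\times\dots\times\tau_n\to\tau$ with $n\geq0$, the set $\T{\tau}$ is
non-empty whenever all the sets $\T{\tau_i}$ are non-empty.
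\end{defn}

\begin{defn}[Full Context]
Consider a derivation of $\Gamma\vdash_P M:\tau$. If its last rule is RCLS,
let $\Gamma^+$ be $\Gamma$ together with the assumptions that the premises
make about those variables of the recursive calls which are not subjects of
$\Gamma$. Otherwise let $\Gamma^+=\Gamma$.
\end{defn}

Each added variable lies outside the head and so belongs to a single
alternative. Thus $\Gamma^+$ is a context. If RCLS is read as keeping these
assumptions in its conclusion, which may have been intended, then always
$\Gamma^+=\Gamma$.

\begin{example}
Safety does not forbid predicates of sum type. The derivation in
\cite[Example~8]{BFC19} types $p(X)\neck X=1;X=a$ in the context
$\{X:\tint+\tatom\}$. It is safe, because its equations are typed at $\tint$
and at $\tatom$. The usual typing of \emph{append} has equations only at the
list type, and is safe provided that all lists lie in one domain.
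\end{example}

We can now state the main result. Both theorems are proved in the appendix.

\begin{theorem}[Semantic Soundness]\label{thm:sound}
If $\type$ is inhabited, there is an interpretation $I$ such that
$\Gamma^+\models_{P,I}M:\tau$ for every program $P$ and every safe derivation
of $\Gamma\vdash_P M:\tau$.
\end{theorem}

The provisos ask for nothing that the argument in \cite{BFC19} does not use.
Its Lemma~2 asserts that some interpretation respects the declarations, which
forces them to be inhabited. Its UNF case takes any two values of one type to
share a domain, which would make every derivation safe. Its RCLS case adds the
missing assumptions to the contexts. In any setting where those three steps
are valid, Theorem~\ref{thm:sound} gives all of \eqref{S}, with $I$
independent of the judgement.

Example~\ref{ex:rec} shows that $\Gamma^+$ cannot be replaced by $\Gamma$. The
other two provisos are necessary in a stronger sense.

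\begin{theorem}[Necessity]\label{thm:nec}
\leavevmode
\begin{enumerate}
\item[(a)] If $\type$ is not inhabited, some derivable judgement about a term
holds in no interpretation.
\item[(b)] Let $\sg$ be a sequence of goals and let $\Gamma$ be satisfied by
some state. If a derivation of $\Gamma\vdash_P\sg:\bool$ is not safe, then
$\Gamma\models_{P,I}\sg:\bool$ holds for no $I$.
\end{enumerate}
\end{theorem}

Suppose that $\type$ is inhabited and that $M$ is a term or a sequence of
goals. If a derivable judgement about $M$ holds in some interpretation, then
by (b) its derivation is safe or no state satisfies its context. In both cases
it holds in the interpretation of Theorem~\ref{thm:sound}. For clauses we
claim less. An unsafe derivation of a clause has an unsafe premise, and (b)
refutes that premise if its context is satisfiable. The clause itself might
still meet Definition~\ref{def:sem} through a decomposition unrelated to the
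derivation, and we do not classify those cases.

\section{Conclusion}

The soundness statement of \cite{BFC19} is false as printed. It holds for safe
derivations over inhabited declarations, once the assumptions on recursive
calls are kept, and one explicit interpretation proves it.

The proof never inspects the premises of rule CLL. A statement that leaves the
interpretation free to be chosen therefore does not test whether calls agree
with definitions. To test that, one would have to prescribe the domains of the
predicates in advance.

\newpage
\section*{APPENDIX}

\begin{againone}[Semantic Soundness]
If $\type$ is inhabited, there is an interpretation $I$ such that
$\Gamma^+\models_{P,I}M:\tau$ for every program $P$ and every safe derivation
of $\Gamma\vdash_P M:\tau$.
\end{againone}

\begin{proof}
For each simple type $\tau$ choose $e_\tau\in U$, taking it in $\T{\tau}$ if
that set is non-empty. For a function symbol $f$ declared as
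$\tau_1\times\dots\times\tau_n\to\tau$, and for a predicate symbol $p$, define
\[
I(f)(\bar v)=e_\tau,\qquad I(p)(\bar v)=\true
\]
on all tuples $\bar v$ of data values of the right length. In particular
$I(c)=e_{\type(c)}$ for a constant $c$. Symbols with no declaration may be
interpreted arbitrarily.

Say that $\sigma$ \emph{satisfies $\Delta$ on} an expression if every variable
$X$ of that expression is a subject of $\Delta$ and
$\sigma(X)\in\T{\Delta(X)}$. By VAR and CLL, every variable of a term or
sequence of goals typed in $\Delta$ is a subject of $\Delta$.

\begin{itemize}
\item \textbf{Terms.} \emph{If $\Delta\vdash_P t:\tau$ and $\sigma$ satisfies
$\Delta$ on $t$, then $\sem{t}_{I,\sigma}\in\T{\tau}$. Moreover,
$\sem{t}_{I,\sigma}=e_\tau$ if $t$ is not a variable.}

For a variable this is the hypothesis. Otherwise $t=f(t_1,\dots,t_n)$ with
$n\geq0$, where $\type(f)=\tau_1\times\dots\times\tau_n\to\tau$ and
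$\Delta\vdash_P t_i:\tau_i$. By induction,
$\sem{t_i}_{I,\sigma}\in\T{\tau_i}\subseteq U$, so
$\sem{t}_{I,\sigma}=e_\tau$. Each $\T{\tau_i}$ is non-empty and $\type$ is
inhabited, so $e_\tau\in\T{\tau}$.

\item \textbf{Goals.} \emph{If $\Delta\vdash_P\sg:\bool$ has a safe derivation
and $\sigma$ satisfies $\Delta$ on $\sg$, then
$\sem{\sg}_{I,\sigma}\in\mathbf{Bool}$.}

By CON it suffices to consider one goal. The arguments of a call have values
in $U$, so the call is $\true$. For an equation typed at $\tau$, both sides
have values in $\T{\tau}\subseteq U$ by the previous item. By safety, either
$\tau$ is homogeneous, or the sides are the same variable, or both have the
value $e_\tau$. In each case the two values lie in one data domain, so the
equation is $\true$ or $\false$.

These two items prove the theorem when $M$ is not a clause.

\item \textbf{Clauses.} Let $M$ be $p(\bar X)\neck\sg_1;\dots;\sg_m$, and let
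$\Delta_i\vdash_P b_i:\bool$ be the premises of the last rule. Let $\Gamma_i$
be the restriction of $\Delta_i$ to the variables of $\bar X$ and $\sg_i$. Add
to $\Gamma_1$ the assumptions of $\Gamma$ about variables that do not occur in
$M$.

In $\Gamma_1\oplus\dots\oplus\Gamma_m$ the head variables receive the types
$\bar\tau_1+\dots+\bar\tau_m$. The remaining assumptions of the $\Gamma_i$
partition the remaining assumptions of $\Gamma^+$, because alternatives share
only head variables. Hence $\Gamma_1\oplus\dots\oplus\Gamma_m=\Gamma^+$.

Let each $\sigma_i$ satisfy $\Gamma_i$. Then $\sigma_i$ satisfies $\Delta_i$
on $b_i$, so $\sem{b_i}_{I,\sigma_i}\in\mathbf{Bool}$ by the previous item.
The arguments of the head and of the recursive calls in $\sg_i$ are subjects
of $\Gamma_i$, so these atoms are $\true$ in $\sigma_i$. Every operand in
\eqref{eq:clause} thus lies in $\mathbf{Bool}$, and so does the value of $M$.
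\qedhere
\end{itemize}
\end{proof}

\begin{againtwo}[Necessity]
\leavevmode
\begin{enumerate}
\item[(a)] If $\type$ is not inhabited, some derivable judgement about a term
holds in no interpretation.
\item[(b)] Let $\sg$ be a sequence of goals and let $\Gamma$ be satisfied by
some state. If a derivation of $\Gamma\vdash_P\sg:\bool$ is not safe, then
$\Gamma\models_{P,I}\sg:\bool$ holds for no $I$.
\end{enumerate}
\end{againtwo}

\begin{proof}
(a) Let $\type(f)=\tau_1\times\dots\times\tau_n\to\tau$, with every
$\T{\tau_i}$ non-empty and $\T{\tau}$ empty. The judgement
$\{X_1:\tau_1,\dots,X_n:\tau_n\}\vdash_P f(X_1,\dots,X_n):\tau$ is derivable.
Some state satisfies its context, but no value belongs to $\T{\tau}$.

(b) An unsafe equation of $\sg$ has a variable $X$ on one side and a term $t$
other than $X$ on the other, and $\T{\Gamma(X)}$ contains values $u$ and $v$
from different domains. Take a state satisfying $\Gamma$, and obtain
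$\sigma_u$ and $\sigma_v$ from it by changing the value of $X$ to $u$ and to
$v$. Both states satisfy $\Gamma$.

Fix $I$ and suppose that the equation is $\wrong$ in neither state. Then
$\sem{t}_{I,\sigma_u}$ lies in the domain of $u$, and $\sem{t}_{I,\sigma_v}$
lies in the domain of $v$. But if $t$ is a constant or a variable other than
$X$, these two values are equal. If $t=f(t_1,\dots,t_n)$ with $n\geq1$, both
are results of $I(f)$, and so lie in one domain. Either case is a
contradiction. The equation, and with it $\sg$, is therefore $\wrong$ in a
state that satisfies $\Gamma$.
\end{proof}

\end{document}
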